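# The Minimum Damage of Undetected Infiltration: An Exact Logarithmic Law for Deterrable Attackers, and Its Failure for Unstable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**—An attacker with a quadratic objective may take over the controller of a linear Gaussian plant at an unknown time. The sensor sees the state but not the input, and may commit to any causal randomized strategy. We study how the minimum expected damage grows with the horizon $n$. Call an attacker *deterrable* if, in the long run, it strictly prefers the nominal closed loop to operating without measurements. Suppose that the plant has spectral radius at most one, the nominal gain has full row rank, and the attacker is deterrable and has a first-order reason to deviate. Then the minimum damage is $(\ell+o(1))\log n$, where $\ell>0$ is a limit of values of semidefinite programs. If the spectral radius exceeds one, this law fails: a sensor that does not depend on the attacker keeps the expected damage bounded, by very rarely displaying a decoy while the plant diverges. A second attacker-independent sensor gives damage $O(\log n)$ against every deterrable attacker.

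## I. Introduction

An attacker who has taken over a controller still needs measurements. The designer of the sensor therefore has some hold over an attacker who has not been detected. Sayin and Başar [1] modeled this as a Stackelberg game and computed the best linear memoryless sensor by semidefinite programming (SDP). They noted that the information pattern becomes non-classical once linearity is dropped.

Related work retains linearity in the control problem. Linear signaling is optimal when the receiver does not influence the state, but in closed loop the results of [2] concern the best linear rule. Linear-plus-noise sensors with memory and unknown attacker types are treated in [3]; see [4] for a survey. The obstacle is the dual effect [5]: under a nonlinear sensor, the input changes the quality of future information.

In economics, this dependence is a source of incentives. Ball [6] rewards a biased receiver with future information and obtains delayed reporting. Gan et al. [7] threaten to stop advising. In both papers the sender observes the actions. Hidden actions are classically handled by statistical review [8] or promised utilities [9]. Sugaya and Wolitzky [10] determine the power order of the resulting loss in discounted games. Blanchard and Jaillet [11] determine it up to logarithmic factors in smooth finite-horizon allocation problems.

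These results suggest that threats should improve on linear sensors. They leave two questions open. How small can *any* sensor make the damage? How much must the designer know about the attacker? Our contributions are as follows.

- We find the exact asymptotic damage $\ell\log n$ under the four assumptions in the abstract. The lower bound covers all sensors, including those that run secret tests. For scalar plants, $\ell$ does not depend on the attacker.
- For strictly unstable plants, we make the expected damage bounded without knowing the attacker's objective or infiltration time.
- For every plant in our model, we obtain damage $O(\log n)$ against deterrable attackers, again without that knowledge.

Our sensors use delay as in [6] and an account in the spirit of [8], [9]. The lower bound compares incentives with the variance of a likelihood ratio, as in [10], and recalls the logarithmic regret law for self-tuning regulators [12]. The decoy combines the rare, severe penalties of Mirrlees [13] with the growing hidden offsets of false data injection attacks [14].

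Sections II and III give the model and the results. Section IV analyzes the controller's reactions, and Section V constructs the sensors. Sections VI and VII contain examples and conclusions.

**Notations:** We write $x_{[1,k]}=(x_1,\dots,x_k)$, $\|x\|_Q^2=x'Qx$, and $t_k=n+1-k$. The Euclidean norm is $|\cdot|$, the $L^p$ norm is $\|\cdot\|_p$, and $\rho(A)$ is the spectral radius. Constants $C$ do not depend on $n$ or on the controller's strategy.

We use two standard inequalities for $p\ge2$. Martingale differences satisfy Burkholder's inequality $\|\sum m_i\|_p^2\le C_p\sum\|m_i\|_p^2$ [15]. A polynomial $X$ of degree two in jointly Gaussian variables satisfies $\|X\|_p\le C_p\|X\|_2$ [16].

## II. Problem Formulation

The plant is
$$x_{k+1}=Ax_k+Bu_k+v_k,\qquad k=1,\dots,n,\tag{1}$$
with $x_k\in\mathbb R^m$ and $u_k\in\mathbb R^r$. The vectors $x_1\sim\mathbb N(0,\Sigma_1)$ and $v_k\sim\mathbb N(0,\Sigma_v)$ are independent, and $\Sigma_1,\Sigma_v\succ0$. The matrix $B$ has full column rank. We choose input coordinates so that $B'\Sigma_v^{-1}B=I$.

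The sensor sends $s_k=\eta_k(x_{[1,k]},\omega_S)$, with values in any measurable space. The controller applies $u_k=\gamma_k(s_{[1,k]},\omega_C)$. Here $\omega_S$ and $\omega_C$ are independent private seeds. Let $\mathcal F_k$ be generated by $x_{[1,k]}$ and both seeds.

*System Objective.* Let $R_F\succ0$ and $Q_F\succeq0$, with $(A,B)$ stabilizable and $(A,Q_F^{1/2})$ detectable. Let $P$ be the stabilizing solution of the algebraic Riccati equation, and put
$$\Delta=R_F+B'PB,\qquad K=\Delta^{-1}B'PA,\qquad F=A-BK.$$
The system has stage cost $\|x_k\|_{Q_F}^2+\|u_k\|_{R_F}^2$ and terminal cost $\|x_{n+1}\|_P^2$. By completion of squares, its expected cost exceeds the full-information optimum by
$$\mathcal E=\mathbb E\sum_{k=1}^n\|\delta_k\|_\Delta^2,\qquad \delta_k:=u_k+Kx_k.\tag{2}$$

*Attacker Objective.* The attacker minimizes
$$J=\mathbb E\sum_{k=1}^nc(x_k,u_k),\qquad c(x,u)=c_A(x,u)+\|u+Kx\|_{R_A}^2.\tag{3}$$
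Here $c_A$ is any nonnegative quadratic polynomial, and $R_A\succ0$ is a stealth weight.

*Monitoring.* The sensor does not see $\delta_k$. It can compute
$$y_k:=B'\Sigma_v^{-1}(x_{k+1}-Fx_k)=\delta_k+w_k,\tag{4}$$
where $w_k=B'\Sigma_v^{-1}v_k\sim\mathbb N(0,I)$.

The *nominal loop* is $x_1^*=x_1$, $x_{k+1}^*=Fx_k^*+v_k$. We write $\mathbb E_*$ for expectation under its stationary version. Since $\rho(F)<1$,
$$\sum_{k\le n+1}|x_k-x_k^*|^2\le C\sum_{k\le n}|\delta_k|^2.\tag{5}$$

**Remark 1.** The model differs from [1] in several ways. The sensor may have memory, and the terminal weight makes $K$ constant. The friendly input in the stealth term is taken to be $-Kx_k$, so that the attacker's preferences do not depend on the sensor. We also take the worst infiltration time, and we do not rely on a detector to remove the attacker.

## III. Hierarchical Equilibrium Formulation

A *design* consists of a sensor strategy and a deterministic friendly control law, both announced in advance. The friendly law runs until the infiltration time $\kappa\in\{1,\dots,n+1\}$. The attacker then takes over, with access to all past signals.

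An exact minimizer of $J$ need not exist. We therefore call a continuation a *reaction* if its $J$ is within $1$ of the infimum. The *damage* of a design is the supremum of $\mathcal E$ over $\kappa$ and over reactions, and
$$\mathcal D_n:=\inf_{\text{designs}}\ \sup_{\kappa}\ \sup_{\text{reactions}}\ \mathcal E.\tag{6}$$
The case $\kappa=n+1$ measures the impact on ordinary operation. Let $J_F$ be the value of (3) in that case. The attacker can always continue the friendly law, so for every $\kappa$, every reaction satisfies
$$J\le J_F+1.\tag{7}$$

*The attacker's temptation.* Put $\bar c=\mathbb E_*c(x,-Kx)$. The function
$$\phi(x)=\sum_{k\ge1}\big(\mathbb E[c(x_k^*,-Kx_k^*)\mid x_1^*=x]-\bar c\big)$$
is a convex quadratic polynomial. Expanding in $\delta_k$ gives
$$\begin{aligned}c(x_k,u_k)-\bar c&=\phi(x_k)-\mathbb E[\phi(x_{k+1})\mid\mathcal F_k]+G_k,\\ G_k&:=2g(x_k)'\delta_k+\|\delta_k\|_H^2,\end{aligned}\tag{8}$$
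where $g$ is affine and $H\succeq R_A$. Define
$$q=\mathbb E_*\|g\|_{\Delta^{-1}}^2,\qquad \hat g=\mathbb E_*[g(x_0)\mid Kx_j,\ j\le0].$$
The condition $\hat g\ne0$ says that an attacker who sees only the nominal inputs has a first-order reason to depart from them. It holds, for example, if $\mathbb E_*g\neq0$.

*The cost of blindness.* Let $x'Q_cx$ be the part of $c$ that is quadratic in $x$ alone, and let $c_0=\min\{c(x,u):x=Ax+Bu\}$. Put
$$b_l=c_0+\sum_{i=0}^{l-1}\operatorname{tr}\{Q_cA^i\Sigma_v(A^i)'\},\qquad b=\lim_{l\to\infty}b_l.\tag{9}$$
The attacker is *deterrable* if $b>\bar c$.

If $\rho(A)\ge1$, every attacker is deterrable. Indeed, $Q_c\succeq K'R_AK$. Since $F$ is stable, $K$ does not annihilate any eigenvector of $A$ whose eigenvalue has modulus at least one. Hence $b=\infty$.

*The constant.* Fix a block length $L$. Choose affine functions $\pi_k(x_{[1,k]})\in\mathbb R^r$ and symmetric $r\times r$ matrices $N_k$ for $k\le L$, and set $\chi_k=2g(x_k)+\pi_k$. Let $\mathcal H$ be the symmetric block matrix with
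$$\mathcal H_{kk}=H+N_k,\qquad \mathcal H_{kj}=\tfrac12\mathbb E_*[\chi_kw_j']\quad(j<k).$$
Define
$$\begin{aligned}V_L=\min\ &\sum_{k=1}^L\big(\mathbb E_*|\pi_k|^2+2\operatorname{tr}N_k^2\big)\\ \text{s.t. }\ &\mathbb E_*[\chi_k\mid Kx_1,\dots,Kx_k]=0\quad(k\le L),\qquad \mathcal H\succeq0.\end{aligned}\tag{10}$$
This is a finite SDP. Its objective is the nominal variance of the fine
$$\mathcal T=\sum_k\big(\pi_k'y_k+y_k'N_ky_k-\operatorname{tr}N_k\big).\tag{11}$$
Its constraints are the first- and second-order conditions for $\delta=0$ to minimize $\mathbb E[\sum_kG_k+\mathcal T]$ when the controller sees only $Kx$. A sensor cannot levy fines, but it can settle them by slightly shifting later inputs. The next theorem gives the exact price of doing so.

**Theorem 1.** *Suppose that $\rho(A)\le1$, $\operatorname{rank}K=r$, $b>\bar c$ and $\hat g\neq0$. Then*
$$\lim_{n\to\infty}\frac{\mathcal D_n}{\log n}=\ell:=\lim_{L\to\infty}\frac{V_L}{4qL}.$$
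*Moreover, $0\le\ell-V_L/(4qL)\le CL^{-1/8}$, and*
$$0<\mathbb E_*|\hat g|^2/q\le\ell\le\mathbb E_*|g|^2/q.\tag{12}$$

**Theorem 2.** *There are designs, depending only on the plant, the system objective and $n$, with the following properties.*

*(a) One design has damage $O(\log n)$ against each deterrable attacker.*

*(b) If $\rho(A)>1$, another has damage $O(1)$ against each attacker.*

*The implied constants may depend on the attacker.*

The following proposition shows that deterrence and nonlinearity are both needed.

**Proposition 1.** *(a) If $b<\bar c$, then $\mathcal D_n=\Theta(n)$.*

*(b) If $\hat g\ne0$, then sensors of the form $s_k=\sum_{j\le k}W_{kj}x_j+\vartheta_k(\omega_S)$ have damage $\Omega(n)$, uniformly over this class.*

**Remark 2.** All our lower bounds hold for *every* reaction at $\kappa=1$, however large the impact on ordinary operation. The selection among reactions in (6) is therefore immaterial.

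## IV. Follower (Controller) Reactions

We begin with an averaging lemma that serves both bounds.

**Lemma 1.** *Let $M_k$ be $\mathcal F_k$-measurable, with $M_1=0$ and $\|M_k-M_j\|_4^2\le C\sum_{j\le i<k}t_i^{-2}$ for $j<k\le n$. For any matrix $\Gamma(x)$ of quadratic polynomials,*
$$\sum_{k\le n}\mathbb E\big[M_k'(\Gamma(x_k^*)-\mathbb E_*\Gamma)M_k\big]=O(1).$$

*Proof.* Let $j=\max(1,k-\lceil\sqrt{t_k}\rceil)$. Then $\|M_k\|_4\le Ct_k^{-1/2}$ and $\|M_k-M_j\|_4\le Ct_k^{-3/4}$. Replacing $M_k$ by $M_j$ therefore changes the $k$th term by $O(t_k^{-5/4})$. The new term vanishes if $j=1$. Otherwise, conditioning on $\mathcal F_j$ shows that it is exponentially small in $\sqrt{t_k}$. ∎

### A. Damage That No Sensor Can Prevent

**Proposition 2.** *Let $\rho(A)\le1$ and $g\ne0$, and fix $L$. Uniformly over all sensors and all reactions at $\kappa=1$,*
$$\mathcal E\ge\Big(\frac{V_L}{4qL}-o(1)\Big)\log n.$$

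*Proof.* We may assume that $V_L>0$ and $\mathcal E\le C\log n$. We construct a perturbation of the reaction that gains order $\log n$ and is almost undetectable. We then bound what the sensor can take back.

*Step 1: Duality.* The point $\pi_k=-2g(x_k)$, $N_k=0$ is feasible in (10), with $\mathcal H\succ0$. Slater's condition therefore gives strong duality.

Take multipliers $2\psi_k$, affine in $Kx_1,\dots,Kx_k$, and $2R\succeq0$, and put
$$a_k=\psi_k+\sum_{j<k}R_{kj}w_j.$$
The Lagrangian is minimized by $\pi_k=a_k$ and $N_k=R_{kk}/2$. Hence $V_L=\sup_{\psi,R}(2\mathsf G-\mathsf I)$, where
$$\mathsf G=-\sum_k\big(2\mathbb E_*[g(x_k)'a_k]+\operatorname{tr}HR_{kk}\big),\qquad \mathsf I=\sum_k\big(\mathbb E_*|a_k|^2+\tfrac12\operatorname{tr}R_{kk}^2\big).$$
Both expressions are continuous in $\psi\in L^2$, and $\mathsf G^2/\mathsf I\ge2\mathsf G-\mathsf I$. We can thus fix $R$ and *bounded Lipschitz* functions $\psi_k$ of the nominal inputs $-Kx_1,\dots,-Kx_k$ such that $\mathsf G>0$ and $\mathsf G^2/\mathsf I\ge V_L-\varepsilon$. Here $\varepsilon>0$ is arbitrarily small.

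*Step 2: Bounding the inputs.* Let $x_1^u=0$ and $x_{k+1}^u=Ax_k^u+Bu_k$. The attacker knows $x^u$. The control-free state $x^o=x-x^u$ has moments polynomial in $n$, because $\rho(A)\le1$.

Put $X=\max_k(|u_k|^2+|x_{k+1}^u|^2)$. By (5), $X\le C\sum_k|\delta_k|^2+X_0$ with $\|X_0\|_2\le n^C$. For the thresholds $\Theta_i=2^ie^{\log^2n}$, $0\le i\le\log^2n$, we get
$$\sum_i\Theta_i\,\mathbb P(X>\Theta_i)\le2\,\mathbb E[X;X>\Theta_0]\le C\log n.$$
So one of these thresholds, $\Theta$, satisfies $\Theta\,\mathbb P(X>\Theta)=o(1)$.

Modify the reaction as follows. As soon as $|u_k|^2+|x_{k+1}^u|^2$ would exceed $\Theta$, switch permanently to $u=-Kx^u$. The costs after the switch total at most $C(\Theta+n+\sum_k|x_k^o|^2)$. Stage costs are nonnegative, so $J$ and $\mathcal E$ increase by at most $o(1)$.

It suffices to prove the bound for this modified law. Under it, states and inputs have $L^p$ norms at most $e^{C_p\log^2n}$.

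*Step 3: The perturbation.* Let $T=n^\varepsilon$, and cut time into blocks of length $L$. Call a block *active* if the time to go $t$ at its start lies in $[T,n/2]$. Then
$$\mathsf S:=\sum_{\text{active}}\frac1t=(1-\varepsilon+o(1))\frac{\log n}{L}.$$

The perturbed attacker computes $u_k$ from its signals as before, but applies $u_k+h_k$. On an active block the stacked perturbation is
$$h=t^{-1}\psi+t^{-1/2}\xi,$$
and elsewhere $h=0$. Here $\psi$ is evaluated at the computed inputs of that block. The dither $\xi$ is $R^{1/2}$ times a fresh vector of independent fair signs.

Regard $u_k$, $\delta_k=u_k+Kx_k$, $v_k=x_{k+1}-Ax_k-Bu_k$ and $w_k$ as functions of the states and seeds. The perturbed law of the states and seeds has density $\Lambda=\prod_{\text{active}}\mathcal L$, where
$$\mathcal L=\mathbb E_\xi\exp(h'w-|h|^2/2).$$
Each $\mathcal L$ has conditional mean one given the past of its block. Since $\xi$ is bounded and symmetric,
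$$\mathcal L=1+S/t+O(t^{-2}e^{C|w|}),\qquad |\log\mathcal L|\le C(1+|w|^2)/t,$$
where
$$S=\sum_k\big[a_k'w_k+\tfrac12(w_k'R_{kk}w_k-\operatorname{tr}R_{kk})\big].$$

Apply $e^{pz}\le1+p(e^z-1)+Cp^2z^2e^{|pz|}$ with $z=\log\mathcal L$. For $1\le|p|\le\sqrt T$, this bounds the conditional mean of $\mathcal L^p$ by $\exp(Cp^2/t^2)$. Hence $\mathbb E\Lambda^p\le\exp(Cp^2/T)$. With $\Lambda_k=\mathbb E[\Lambda\mid\mathcal F_k]$, it follows that
$$\begin{gathered}\|\Lambda_{k+1}-\Lambda_k\|_p\le C_p/t_k,\qquad \|\Lambda_k-1\|_p\le C_pT^{-1/2},\\ \mathbb P(|\Lambda-1|>T^{-1/4})\le Ce^{-T^{1/4}/2}.\end{gathered}\tag{13}$$

Let $\mathbb E^h$ denote expectation under the perturbation. By (8), the change in $J$ is $J_{\rm dir}+J_{\rm ind}$, where
$$\begin{aligned}J_{\rm dir}&=\mathbb E^h\sum_k\big[2(g(x_k)+H\delta_k)'h_k+\|h_k\|_H^2\big],\\ J_{\rm ind}&=\mathbb E\Big[(\Lambda-1)\Big(\sum_kG_k-\phi(x_{n+1})\Big)\Big].\end{aligned}$$

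*Step 4: The direct gain.* Weight $h_k$ and $\|h_k\|_H^2$ by the likelihood ratio of the earlier steps of their block, and average over $\xi$. The results are $a_k/t$ and $\operatorname{tr}(HR_{kk})/t$, up to $O(t^{-2}e^{C|w|})$.

By (13), replacing the likelihood ratio of the earlier blocks by one costs $o(1)$ in total. By (5) and Cauchy–Schwarz, replacing $(x_k,u_k,\delta_k)$ by $(x_k^*,-Kx_k^*,0)$ costs $O(\sqrt{\mathcal E/T})=o(1)$. On active blocks, $x^*$ is stationary up to an exponentially small error. Therefore
$$J_{\rm dir}=-\mathsf G\mathsf S+o(1).$$
The same replacements turn $\mathbb ES^2$ into $\mathsf I$. Since martingale increments are orthogonal,
$$\sum_{k\le n}\mathbb E(\Lambda_k-1)^2\le\sum_{\text{active starts }k}t_k\,\mathbb E(\Lambda_{k+L}-\Lambda_k)^2=\mathsf I\mathsf S+o(1).\tag{14}$$

*Step 5: What the sensor takes back.* By (13), any $X$ with $\|X\|_4\le e^{C\log^2n}$ satisfies
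$$\mathbb E|(\Lambda-1)X|\le T^{-1/4}\mathbb E|X|+o(1).$$
Apply this to $\sum_k\|\delta_k\|_H^2$, to $\phi(x_{n+1})$, and to $\sum_k|x_k-x_k^*||\delta_k|$. Each has $L^1$ norm $O(\log n)$, so
$$J_{\rm ind}=2\sum_k\mathbb E[(\Lambda_k-1)g(x_k^*)'\delta_k]+o(1).$$
Cauchy–Schwarz, Lemma 1 with $M_k=\Lambda_k-1$, and (14) give
$$J_{\rm ind}\le2\sqrt{\mathcal E\,(q\,\mathsf I\mathsf S+C)}+o(1).$$

Near-optimality requires $J_{\rm dir}+J_{\rm ind}\ge-1-o(1)$. Hence $\mathcal E\ge(1-o(1))\,\mathsf G^2\mathsf S/(4q\mathsf I)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

### B. Linear Damage

*Proof of Proposition 1.* (a) Here $b<\infty$, so $\rho(A)<1$. The constant input attaining $c_0$ gives $J=nb+O(1)$. On the other hand, (5) and (8) give
$$J\ge n\bar c-C(1+\mathcal E+\sqrt{n\mathcal E}).$$
Every reaction at $\kappa=1$ therefore has $\mathcal E=\Omega(n)$. Full disclosure gives $\mathcal E\le CJ\le Cn$, by (3) and (7).

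(b) Since $\hat g\neq0$, some bounded Lipschitz function $\psi$ of finitely many recent nominal inputs has $a:=\mathbb E_*[g'\psi]>0$. Given a reaction, evaluate $\psi$ on its inputs. Put $h_k=-\varepsilon\psi$, or $h_k=0$ until enough inputs are available. Let $\xi_1=0$ and $\xi_{k+1}=F\xi_k+Bh_k$.

The input $u_k+h_k-K\xi_k$ produces the state $x_k+\xi_k$. The attacker can implement it, because subtracting $\sum_jW_{kj}\xi_j$ recovers the original signals. By (5) and (8), $J$ changes by at most
$$-2\varepsilon an+C\varepsilon^2n+C\varepsilon(1+\sqrt{n\mathcal E}).$$
The change is at least $-1$. A small fixed $\varepsilon$ now gives $\mathcal E=\Omega(n)$. ∎

### C. Reactions to an Alarm

Let $\mathcal K=\{1,1+L,1+2L,\dots\}$ be the set of block starts. An *alarm* is a stopping time $\tau\le n$ of the state process, with values in $\mathcal K$, such that $|x_k|\le t_k^{1/20}$ at all block starts $k<\tau$. The sensor announces the alarm. For $k\ge\tau$ it sends only the delayed state
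$$x_{\max(\tau,\;k-\lceil\log t_\tau\rceil)}.$$

Define $\bar\tau=\max(1,\tau-L)$ and
$$Y=\sum_{k\ge\bar\tau}\|\delta_k\|_\Delta^2,\qquad \zeta=\max_{k\le n}\frac{1+|x_k^*|+|v_k|}{t_k^{1/20}},\qquad Z=\zeta t_\tau^{1/20}.$$
Summing high moments over $k$ shows that every moment of $\zeta$ is bounded uniformly in $n$. Our error terms will be multiples of
$$\mathcal R=Z(Z+\sqrt Y)+t_\tau^{3/5}.$$
By Young's inequality, for every $\varepsilon>0$,
$$\mathbb E\mathcal R\le\varepsilon\,\mathbb E(Y+t_\tau)+C_\varepsilon.\tag{15}$$

The *predictor law* is $u_k=-K\hat x_k$, where $\hat x_k$ is computed from the last disclosed state and the later inputs, with the noise set to zero.

**Lemma 2.** *(a) If $b>\bar c$, there is $\nu>0$, independent of the alarm rule, such that every control law with $J<\infty$ satisfies*
$$J\ge n\bar c+\mathbb E\sum_{k<\bar\tau}G_k+2\nu\,\mathbb E(Y+t_\tau)-C.$$

*(b) Suppose that the predictor law is used from $\tau$ on, and that every moment of $t_\tau$ and $x_\tau$ is bounded uniformly in $n$. Then*
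$$J\le n\bar c+\mathbb E\sum_{k<\tau}G_k+C.$$

*Proof.* (a) For $k\ge\bar\tau$ we have $|v_k|\le CZ$. Since $F$ is stable, we also have $|x_k|\le C(Z+\sqrt Y)$.

The martingale differences $\phi(x_{k+1})-\mathbb E[\phi(x_{k+1})\mid\mathcal F_k]$ have zero expected sum over $k<\tau$. Each of those with $\bar\tau\le k<\tau$ is $O(\mathcal R)$, and so is $\phi(x_{\bar\tau})$. Thus (8) gives
$$\mathbb E\sum_{k<\bar\tau}(c(x_k,u_k)-\bar c)\ge\mathbb E\sum_{k<\bar\tau}G_k-C\,\mathbb E\mathcal R.$$

Let $\vartheta$ be a Lagrange multiplier for $c_0$, so that
$$\tilde c(x,u):=c(x,u)+\vartheta'(Ax+Bu-x)\ge c_0.$$
For $k\ge\tau$, let $j$ be the index of the last disclosed state. Given $\mathcal F_j$, the input $u_k$ is known, while $x_k$ contains $k-j$ fresh noises. Hence $\mathbb E[\tilde c(x_k,u_k)\mid\mathcal F_j]\ge b_{k-j}$.

Fix $l$ with $b_l>\bar c$. Then $k-j\ge l$ for all but at most $l+e^l$ values of $k\geq\tau$. The multiplier terms telescope in expectation, so
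$$\mathbb E\sum_{k\ge\bar\tau}c(x_k,u_k)\ge b_l\,\mathbb Et_\tau-C\,\mathbb E\mathcal R.$$
By (3), the left side is also at least a fixed positive multiple of $\mathbb EY$. Average these two bounds, with a small weight on the second. For some $\nu>0$ depending only on the plant and the objectives,
$$\mathbb E\sum_{k\ge\bar\tau}(c(x_k,u_k)-\bar c)\ge3\nu\,\mathbb E(Y+t_\tau)-C\,\mathbb E\mathcal R.$$
Add the two parts and apply (15).

(b) The prediction error contains at most $\lceil\log t_\tau\rceil$ noises, so its norm is at most $C\zeta t_\tau^C$. The cost from $\tau$ on is therefore at most $C(|x_\tau|^2+\zeta^2t_\tau^C)$, which has bounded mean. Now sum (8) over $k<\tau$. ∎

## V. Leader (Sensor) Actions

### A. Sensors That Keep an Account

Let $\Phi(x)$ be an affine matrix function with $r$ rows and $\mathbb E_*[\Phi'\Delta^{-1}\Phi]=I$. Let $t_0\ge2L$ be a sufficiently large constant.

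> **Algorithm 1: Sensor with an account.** Set $U_1=0$. At each block start $k$, put $\alpha_k=U_k/t_k$.
>
> 1. If $|\alpha_k|>t_k^{-2/5}$, $|x_k|>t_k^{1/20}$, or $t_k\le t_0$, raise the alarm.
> 2. Otherwise disclose $x_k$ and $\alpha_k$. At each time $j$ of the block, recommend the input $s_j=-Kx_j+d_j$, where $d_j=-\Delta^{-1}\Phi(x_j)\alpha_k$.
> 3. At the end of the block, update $U$ from the observed states.

The friendly law is *obedience*: it applies $u_j=s_j$ before the alarm and the predictor law afterwards. We will give two update rules, each with the following properties. Sums over $j$ run over one block, which starts at $k<\tau$.

**(A1)** There are a vector $\theta$ and $\lambda\in(0,\nu]$ such that, under any control law with $J<\infty$,
$$\sum_jG_j\ge2\theta'(U_{k+L}-U_k)+\lambda\sum_j\|\delta_j\|_\Delta^2+m_k.$$
Here $\mathbb E[m_k\mid\mathcal F_k]=0$ and $|m_k|\le C\varsigma(\varsigma+\sum_j|\delta_j|)$, where $\varsigma=1+|x_k|+\sum_j|v_j|$.

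**(A2)** Under obedience, $U_{k+L}-U_k=\Xi_{\alpha_k}(x_k,\mathbf v_k)$, where $\mathbf v_k$ is the noise of the block. The function $\Xi_\alpha$ is a quadratic polynomial whose coefficients are smooth near $\alpha=0$. It satisfies
$$\mathbb E\,\Xi_\alpha(x,\mathbf v)=-\Gamma(x)\alpha+O\big(|\alpha|^2(1+|x|^2)\big),$$
where $\Gamma$ is quadratic and $\mathbb E_*\Gamma=LI$.

**Lemma 3.** *Suppose that $b>\bar c$ and that (A1) and (A2) hold. Then every control law satisfies*
$$J\ge n\bar c+\lambda\mathcal E-C.\tag{16}$$
*Under obedience, every moment of $t_\tau$, $x_\tau$ and $U_\tau$ is bounded uniformly in $n$, and*
$$\mathbb E\sum_{k<\tau}\|\delta_k\|_\Delta^2\le\big(\mathbb E_*|\Xi_0|^2/L+o(1)\big)\log n.\tag{17}$$

*Proof.* Sum (A1) over the blocks before $\bar\tau$. The terms $m_k$ have zero expected sum over the blocks before $\tau$. The last of these terms is $O(\mathcal R)$, and so is $U_{\bar\tau}$. Lemma 2(a) and (15) then give (16).

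Now assume obedience. The order estimates below hold in every $L^p$, on the event that the alarm has not been raised earlier. We have $d_j=O(t_j^{-7/20})$, and hence $x_j-x_j^*=O(t_j^{-7/20})$. By (A2), for block starts $k<\tau$,
$$t_{k+L}(\alpha_{k+L}-\alpha_k)=\Xi_0(x_k^*,\mathbf v_k)+(LI-\Gamma(x_k^*))\alpha_k+\tilde m_k+O(t_k^{-3/4}),\tag{18}$$
where $\tilde m_k=O(t_k^{-7/20})$ is a martingale difference.

The matrix $LI-\Gamma$ has stationary mean zero. Constructing a quadratic $\Psi$ in the same way as $\phi$, we can write $LI-\Gamma(x_k^*)$ as $\Psi(x_k^*)-\Psi(x_{k+L}^*)$ plus a martingale difference of order one.

Divide (18) by $t_{k+L}$ and sum. The weights $\alpha_k/t_{k+L}$ are $O(t_k^{-7/5})$, and their increments are $O(t_k^{-2})$. Summation by parts and Burkholder's inequality give, on $\{k\le\tau\}$,
$$\alpha_k=M_k+O(t_k^{-3/4}),\qquad M_k:=\sum_{i\in\mathcal K,\ i+L\le k}\frac{\Xi_0(x_i^*,\mathbf v_i)}{t_{i+L}}=O(t_k^{-1/2}).$$
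By Markov's inequality, $\mathbb P(\tau=k)\le C_pt_k^{-p}$ for every $p$. Summing over $k$ and using Cauchy–Schwarz gives the moment bounds at $\tau$.

Before the alarm, $d_j=-\Delta^{-1}\Phi(x_j^*)M_j+O(t_j^{-3/4})$, and these errors are square summable. By Lemma 1,
$$\sum_j\mathbb E\|\Phi(x_j^*)M_j\|_{\Delta^{-1}}^2=\sum_j\mathbb E|M_j|^2+O(1)=\frac{\mathbb E_*|\Xi_0|^2}{L}\log n+O(1).$$
The triangle inequality gives (17). ∎

### B. An Account for All Attackers

*Proof of Theorem 2(a).* Take $L=1$. Let the columns of $\Phi$ be a basis of all affine maps $\mathbb R^m\to\mathbb R^r$, normalized as above, and set
$$U_{k+1}=U_k+\Phi(x_k)'y_k.$$
This design does not involve $c$, and (A2) holds with $\Gamma=\Phi'\Delta^{-1}\Phi$.

Every attacker has $g=\Phi\theta$ for some $\theta$. Hence
$$G_k=2\theta'(U_{k+1}-U_k)+\|\delta_k\|_H^2-2g(x_k)'w_k,$$
which gives (A1) for small $\lambda$. The same identity, together with Lemma 2(b) and Lemma 3, gives $J_F\le n\bar c+C\log n$. Now (7) and (16) yield $\mathcal E\le C\log n$ for every $\kappa$ and every reaction. ∎

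### C. The Optimal Account

To reach $\ell$, the sensor hides as much of the state as it can within each block. It also makes (A1) an equality under obedience, so that the attacker in effect minimizes the system's own damage.

*Proof of Theorem 1.* The feasible point $\pi_k=-2g(x_k)$, $N_k=0$ and Jensen's inequality give
$$4\sum_{k\le L}\mathbb E_*\big|\mathbb E_*[g(x_k)\mid Kx_1,\dots,Kx_k]\big|^2\le V_L\le4L\,\mathbb E_*|g|^2.$$
By martingale convergence, (12) will follow once the limit $\ell$ is shown to exist.

*Step 1: Disclosing the first state of a block.* The initial state is hidden in (10) but disclosed in Algorithm 1. We show that disclosure costs little. Constants in this step do not depend on $L$.

Take an optimal solution of (10), so that $\sum_k\mathbb E_*|\chi_k|^2\le CL$. The stationary covariance of $x_{[1,L]}$ is at most $CI$. Therefore
$$\sum_{i,k}\|\mathbb E_*[\chi_kx_i']\|^2\le CL.$$
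Choose $i\le L^{3/4}$ such that the matrices $\Upsilon_k=\mathbb E_*[\chi_kx_i']$ satisfy $\sum_k\|\Upsilon_k\|^2\le CL^{1/4}$. On the shorter block $\{i,\dots,L\}$, define $\tilde\chi_i=0$ and
$$\tilde\chi_k=\chi_k-\mathbb E_*[\chi_k\mid x_{[1,i]}]+\Upsilon_kF'\Sigma_v^{-1}v_i,\qquad k>i,$$
where $v_j$ is read as $x_{j+1}-Fx_j$.

Then $\tilde\chi_k$ is a function of $x_{[i,k]}$. It is centered and independent of $x_i$. Its last term ensures that $\mathbb E_*[\tilde\chi_kx_j']=\mathbb E_*[\chi_kx_j']$ for $i<j\le k$. Consequently,
$$\mathbb E_*[\tilde\chi_k\mid x_i,Kx_{i+1},\dots,Kx_k]=0.\tag{19}$$

The new matrix $\mathcal H$ differs from a principal submatrix of the old one only in block row and column $i$. Its quadratic form at $e$ changes by at most
$$CL^{1/8}|e||e_i|\le L^{-1/8}|e|^2+CL^{3/8}|e_i|^2.$$
Adding $2L^{-1/8}I$ to every $N_k$, and $CL^{3/8}I$ to $N_i$, thus makes $\mathcal H\succ0$.

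Put $\tilde\pi_k=\tilde\chi_k-2g(x_k)$. Since $\mathbb E_*\pi_k=-2\mathbb E_*g$,
$$\begin{aligned}\tilde\pi_k={}&\big(\pi_k-\mathbb E_*[\pi_k\mid x_{[1,i]}]+\mathbb E_*\pi_k\big)\\&-2\big(\mathbb E_*[g(x_k)\mid x_i]-\mathbb E_*g\big)+1_{\{k>i\}}\Upsilon_kF'\Sigma_v^{-1}v_i.\end{aligned}$$
The first term has $L^2$ norm at most that of $\pi_k$, and the second decays geometrically in $k-i$. The new fine (11) therefore has variance $\tilde V\le(\sqrt{V_L}+CL^{3/8})^2$. Its block has length $\tilde L\ge L-L^{3/4}$, so for large $L$,
$$\tilde V/\tilde L\le V_L/L+CL^{-1/8}.\tag{20}$$

*Step 2: The update rule.* Fix this fine $\mathcal T$. Run Algorithm 1 with block length $\tilde L$, $\theta=\sqrt q$ and $\Phi=g/\theta$. Choose $\lambda\in(0,\nu]$ such that
$$\mathcal H_0:=\mathcal H-\lambda I\otimes\Delta\succ0.$$

Consider a block with initial state $x$ and parameter $\alpha$, and let $e_j=u_j-s_j=\delta_j-d_j$. The recommendation $s_j$ equals its value $s_j^\alpha$ under obedience plus a linear function of the earlier $e$'s. By induction, $e_j$ is determined by the past of the block and $s^\alpha_{\le j}$.

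Expand in $(x,\mathbf v,e)$:
$$\sum_j\big(G_j-\lambda\|\delta_j\|_\Delta^2\big)+\mathcal T=X_0(x,\mathbf v)+\sum_jX_j(x,\mathbf v)'e_j+e'\mathcal H_\alpha e.$$
Here $X_0$ is quadratic, each $X_j$ is affine, and $\mathcal H_\alpha=\mathcal H_0+O(\alpha)$. The last relation uses $\mathbb E[v_jw_j']=B$.

Define the affine functions
$$\bar X_j(x,s^\alpha_{\le j})=\mathbb E[X_j\mid x,s^\alpha_{\le j}],$$
omitting the first recommendation, which $x$ determines. Since $\operatorname{rank}K=r$ and $\Sigma_v\succ0$, the other recommendations have an invertible conditional covariance for small $\alpha$. The coefficients of $\bar X_j$ are therefore smooth in $\alpha$.

At $\alpha=0$, $X_j$ is $\tilde\chi_j$ plus a linear function of $w_j,w_{j+1},\dots$. By (19), the coefficients of $\bar X_j$ vanish there, so they are $O(\alpha)$.

The sensor updates its account, using the actual recommendations, by
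$$2\theta(U_{k+\tilde L}-U_k)=-\mathcal T+\mathbb E[X_0\mid x]+\sum_j\bar X_j(x,s_{\le j})'(y_j-d_j).$$
Since $y_j-d_j=e_j+w_j$, we obtain
$$\sum_j\big(G_j-\lambda\|\delta_j\|_\Delta^2\big)-2\theta(U_{k+\tilde L}-U_k)=e'(\mathcal H_0+O(\alpha))e+m_k,\tag{21}$$
where
$$m_k=X_0-\mathbb E[X_0\mid x]+\sum_j\big(X_j-\bar X_j(x,s^\alpha_{\le j})\big)'e_j-\sum_j\bar X_j(x,s_{\le j})'w_j.$$
This $m_k$ has conditional mean zero and satisfies the bound in (A1). For large $t_0$, the parameter $\alpha$ is small enough that the quadratic form in (21) is nonnegative. Thus (A1) holds, with equality under obedience.

Taking means in (21) at $e=0$ gives (A2), with
$$\Gamma(x)=\sum_j\mathbb E\big[\Phi(x_j^*)'\Delta^{-1}\Phi(x_j^*)\mid x_k^*=x\big].$$
Moreover $\Xi_0=-\mathcal T/(2\theta)$, so $\mathbb E_*|\Xi_0|^2=\tilde V/(4q)$.

*Step 3: Conclusion.* Equality in (A1), Lemma 2(b) and Lemma 3 give
$$J_F\le n\bar c+\lambda\Big(\frac{\tilde V}{4q\tilde L}+o(1)\Big)\log n.$$
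Combine this with (7) and (16). The factor $\lambda$ cancels. Proposition 2 and (20) then give, for every large $L$,
$$\sup_{L'}\frac{V_{L'}}{4qL'}\le\liminf_n\frac{\mathcal D_n}{\log n}\le\limsup_n\frac{\mathcal D_n}{\log n}\le\frac{V_L}{4qL}+CL^{-1/8}.$$
Both limits in the theorem therefore exist and coincide, at the stated rate. ∎

### D. A Decoy for Unstable Plants

Proposition 2 relies on the fact that a blind attacker loses only polynomially much. An unstable plant permits exponentially large penalties, which need to be imposed only exponentially rarely. The difficulty is that the attacker must not be able to recognize the paths on which it is at risk. The construction below arranges this by an exact change of measure.

*Proof of Theorem 2(b).* Let $\Pi$ be the spectral projection of $A$ for its eigenvalues of modulus greater than one. On the range of $\Pi$, choose a norm $|\cdot|_u$ and $\varrho>1$ such that $|Az|_u\ge\varrho^2|z|_u$.

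Let $\mathcal B=-\mathcal B$ be a finite set spanning the affine maps $f:\mathbb R^m\to\mathbb R^r$. Scale its elements so that $\mathbb E_*|f|^2\le\log\varrho$. Throughout, $n$ is large.

*Step 1: An inner sensor.* Put
$$I_k^f=f(x_k)'y_k+\tfrac12|f(x_k)|^2.$$
The inner sensor has $L=1$ and discloses the state until the alarm. It raises the alarm at the first $k$ such that $k=n$, or $|x_k|>t_k^{1/20}$, or
$$\sum_{j\le i<k}I_i^f>t_j\log\varrho\quad\text{for some }j<k\text{ and }f\in\mathcal B.\tag{22}$$
The friend applies $-Kx_k$ before the alarm and the predictor law afterwards. A superscript $0$ will refer to play against the inner sensor alone.

Along $x^*$, each sum in (22) is a Gaussian polynomial of degree two. Its mean is at most $\frac12t_j\log\varrho+C$, and its variance is $O(t_j)$. It thus exceeds its threshold with probability $O(t_j^{-p})$, for every $p$. By a union bound, $\mathbb P(\tau=k)\le C_pt_k^{-p}$ for every $p$. Lemma 2(b) now gives $J_F^0\le n\bar c+C$.

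*Step 2: The decoy.* The actual sensor secretly draws $f$ uniformly from $\mathcal B$ and $\upsilon$ uniformly from $[0,1]$. It computes the decoy state $\tilde x_k=x_k-o_k$, where
$$o_{k+1}=Ao_k+B\mu_k,\qquad \mu_k=f(\tilde x_k)1_{\{k<\tilde\tau\}}.$$
The initial offset $o_1$ is a fixed vector in the range of $\Pi$, with $|o_1|_u=n^{1/10}$. Tildes denote quantities computed from $\tilde x$ in place of $x$. In particular, $\tilde\delta_k=u_k+K\tilde x_k$.

Put $z_k=|\Pi o_k|_u$. We have $|\mu_k|\le Cn^{1/20}$, and the powers of $A$ grow at most polynomially on the range of $I-\Pi$. Hence
$$z_{k+1}\ge\varrho z_k,\qquad z_k/C\le|o_k|\le Cz_k.\tag{23}$$

With $\varphi$ the density of $x_1$, define
$$\Lambda_k=1_{\{\tilde\tau>1\}}\frac{\varphi(\tilde x_1)}{\varphi(x_1)}\exp\sum_{j<\min(k,\tilde\tau)}\tilde I_j^f,\qquad \beta_k=\frac{\Lambda_k\varrho^{-t_k}}{z_k^2}.$$
Call the decoy *live at $k$* if $\upsilon\le\min_{j\le k}\beta_j$. The sensor acts as follows.

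- If the decoy is not live at time 1, it runs the inner sensor on the true state.
- Otherwise it runs the inner sensor on $\tilde x$ while the decoy is live. It then announces the decoy and discloses the true state for the rest of the horizon.

After an announcement, the friend applies $-Kx_k$. Note that $\beta_1\le e^{Cn^{1/5}}\varrho^{-n}$, which is exponentially small. Let $J^1$ be the contribution to $J$ of the event that the decoy is live at time 1.

*Step 3: Change of measure.* Fix a control law, and let $\mathbb E^f$ refer to the process in which the decoy is displayed forever. Restricting the actual play to "live at $k$" amounts to weighting $\mathbb E^f$ by $\min_{j\le k}\beta_j$.

We have $\tilde x_{k+1}=A\tilde x_k+Bu_k+v_k-B\mu_k$, so $\tilde y_k=\tilde\delta_k+w_k-\mu_k$. It follows that
$$\Lambda_k=1_{\{\tilde\tau>1\}}\,D_k\exp\sum_{j<k}\mu_j'\tilde\delta_j,\qquad D_k=\frac{\varphi(\tilde x_1)}{\varphi(x_1)}\exp\sum_{j<k}\big(\mu_j'w_j-\tfrac12|\mu_j|^2\big).\tag{24}$$
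The process $D_k$ is a likelihood ratio. Under the measure it defines, $\tilde x$ has exactly the law that the true state has against the inner sensor.

*Step 4: The friend's cost.* For the friend, $\mu_j'\tilde\delta_j=0$. Hence $\mathbb E^f\Lambda_k\le1$, and
$$\mathbb E[z_k^2;\text{ live at }k]\le\varrho^{-t_k}.$$
While the decoy is live, $\delta_k=\tilde\delta_k+Ko_k$, and $\tilde\delta_k$ has moments polynomial in $n$. After the announcement, $\delta_k=0$. By (23),
$$\mathbb E\Big[\sum_k|\delta_k|^2;\text{ live at }1\Big]\le C.$$
By (5), $J_F^1\le C$. Therefore $J_F\le n\bar c+C$.

*Step 5: The attacker's cost.* Consider a reaction at any $\kappa$, joined to the friendly law before $\kappa$. By (7), $J\le n\bar c+C$. Costs are nonnegative and $\beta_1$ is uniformly exponentially small, so
$$J^0\le Cn,\qquad J\ge J^0+J^1-o(1),\qquad \mathcal E\le\mathcal E^0+CJ^1.\tag{25}$$

Suppose that the decoy is live at $n$ and $|\tilde x_n|\le\varrho^{n/2}$. Then $|x_n|\ge z_n/C$. By (3) and (5),
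$$\sum_kc(x_k,u_k)\ge z_n^2/C-C|x_n^*|^2.$$
The last term contributes $o(1)$ to $J^1$.

The test (22) was passed at time $\tilde\tau-1$. Together with (23), this gives, for every $j\le n$,
$$z_n^2\beta_j\ge\Lambda_j\varrho^{t_j-2}\ge\varrho^{-2}\Lambda_n\exp\big(-|\tilde I^f_{\tilde\tau-1}|\big).$$

Now apply (24) and average over $f$. For play against the inner sensor, put
$$X=\max_{f\in\mathcal B}\sum_{k<\bar\tau}f(x_k)'\delta_k,\qquad \mathcal G=\{\tau>1,\ |x_n|\le\varrho^{n/2}\}.$$
The terms from time $\tau-1$ are $O(\mathcal R)$. We obtain
$$J^1\ge C^{-1}\,\mathbb E^0\big[1_{\mathcal G}\,e^{X-C\mathcal R}\big]-o(1).$$

Since $\mathcal B$ is symmetric and spanning, $-2\sum_{k<\bar\tau}g(x_k)'\delta_k\le C_1X$ for some constant $C_1$.

The complement of $\mathcal G$ contributes $o(1)$ to $\mathbb E^0X$. Indeed, $X=0$ when $\tau=1$, while $\mathbb P^0(|x_n|>\varrho^{n/2})\le Cn\varrho^{-n}$ and $\|X\|_2\le n^C$.

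Up to an additive constant, $e^s$ dominates any positive multiple of $s$. Hence
$$\tfrac12J^1\ge-2\,\mathbb E^0\sum_{k<\bar\tau}g(x_k)'\delta_k-C\,\mathbb E^0\mathcal R-C.$$
Add Lemma 2(a) for $J^0$, which applies because $b=\infty$. The terms linear in $\delta$ cancel. By (15) and (25), for some $\lambda>0$,
$$J\ge n\bar c+\lambda\mathcal E^0+\tfrac12J^1-C.$$
Since $J\le n\bar c+C$, both $\mathcal E^0$ and $J^1$ are bounded. By (25), so is $\mathcal E$. ∎

**Remark 3.** The decoy accepts an exponentially large excursion with exponentially small probability. It identifies the limit of the expected-cost criterion and is not an engineering recommendation. The sensor of Theorem 2(a) also applies to unstable plants and uses no decoy.

## VI. Illustrative Examples

The bounds in (12) coincide when $\hat g=g$. This gives closed forms in two cases.

*Scenario 1: Scalar Plant.* If $m=r=1$ and $K\ne0$, then $Kx$ determines $x$. Under the assumptions of Theorem 1, and in arbitrary input units,
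$$\mathcal D_n\sim\frac{(R_F+B^2P)\,\Sigma_v}{B^2}\,\log n.$$
The constant does not depend on the attacker's objective.

For example, take $B=\Sigma_v=Q_F=R_F=1$ and $A\neq0$. Let $c=(x-z)^2+(u+Kx)^2$, with target $z\ne0$. Then
$$g(x)=\frac{Fx}{1-F^2}-\frac z{1-F}.$$
For $|A|<1$, (9) shows that the attacker is deterrable exactly when
$$z^2<z_*^2:=\big(1+(1-F)^2\big)\Big(\frac{1+K^2}{1-A^2}-\frac1{1-F^2}\Big).$$
The results above give the following minimum damages.

| Plant and target | Linear sensors | All sensors |
|---|---|---|
| $\lvert A\rvert<1$, $z^2>z_*^2$ | $\Theta(n)$ | $\Theta(n)$ |
| $\lvert A\rvert<1$, $z^2<z_*^2$ | $\Theta(n)$ | $(1+P+o(1))\log n$ |
| $\lvert A\rvert=1$ | $\Theta(n)$ | $\big(\tfrac{3+\sqrt5}2+o(1)\big)\log n$ |
| $\lvert A\rvert>1$ | $\Theta(n)$ | $O(1)$ |

*Scenario 2: Shifted Set Point.* In any dimension, let $c_A=\|x-z\|_{Q_F}^2+\|u\|_{R_F}^2$. The gain $K$ is optimal for the purely quadratic part of $c_A$, so $g$ is a constant vector. Under the assumptions of Theorem 1,
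$$\ell=\frac{g'g}{g'\Delta^{-1}g}.$$
For fixed $c_A$ and $K\neq0$, every sufficiently stealthy attacker is deterrable. This is because $\bar c$ does not depend on $R_A$, whereas $b\ge\operatorname{tr}\{K'R_AK\Sigma_v\}$.

## VII. Conclusion

Under the assumptions of Theorem 1, the minimum damage over all causal sensors is asymptotic to $\ell\log n$. The constant is the least variance per step of a fine that enforces the nominal law, divided by $4q$. The order $\log n$ can be attained against deterrable attackers with no knowledge of their objectives or arrival times. For strictly unstable plants, the expected damage can even be kept bounded.

Several cases remain unsettled here: the boundary $b=\bar c$, the exact constant when $K$ lacks full row rank, and nonlinear sensors that must be memoryless as in [1]. It would also be useful to know whether a risk constraint that excludes the decoy restores the logarithmic law for unstable plants.

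## References

[1] M. O. Sayin and T. Başar, "Secure sensor design against undetected infiltration: Minimum impact-minimum damage," arXiv:1801.01630, 2018.

[2] M. O. Sayin, E. Akyol, and T. Başar, "Hierarchical multistage Gaussian signaling games in noncooperative communication and control systems," *Automatica*, vol. 107, 2019.

[3] M. O. Sayin and T. Başar, "Persuasion-based robust sensor design against attackers with unknown control objectives," arXiv:1901.10618.

[4] M. O. Sayin and T. Başar, "Deception-as-defense framework for cyber-physical systems," arXiv:1902.01364.

[5] M. Rabi, C. Ramesh, and K. H. Johansson, "Separated design of encoder and controller for networked linear quadratic optimal control," arXiv:1405.0135.

[6] I. Ball, "Dynamic information provision: Rewarding the past and guiding the future," *Econometrica*, vol. 91, pp. 1363–1391, 2023.

[7] J. Gan, R. Majumdar, G. Radanovic, and A. Singla, "Bayesian persuasion in sequential decision-making," arXiv:2106.05137.

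[8] R. Radner, "Monitoring cooperative agreements in a repeated principal-agent relationship," *Econometrica*, vol. 49, 1981.

[9] S. E. Spear and S. Srivastava, "On repeated moral hazard with discounting," *Rev. Econ. Stud.*, vol. 54, 1987.

[10] T. Sugaya and A. Wolitzky, "Nonrecursive dynamic incentives: A rate of convergence approach," *Theoretical Economics*, vol. 20, pp. 1461–1520, 2025.

[11] M. Blanchard and P. Jaillet, "Near-optimal mechanisms for resource allocation without monetary transfers," arXiv:2408.10066.

[12] T. L. Lai, "Asymptotically efficient adaptive control in stochastic regression models," *Adv. Appl. Math.*, vol. 7, 1986.

[13] J. A. Mirrlees, "The theory of moral hazard and unobservable behaviour: Part I," *Rev. Econ. Stud.*, vol. 66, 1999.

[14] Y. Mo and B. Sinopoli, "False data injection attacks in control systems," in *First Workshop on Secure Control Systems*, 2010.

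[15] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[16] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.
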